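# Refitting Frozen Features Makes Greedy Learning Near-Minimax, and Shrinkage Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy methods build a predictor one unit at a time and freeze each unit once it is chosen. Whether this costs statistical accuracy has been understood only in part. In particular, it has been unclear whether $L_2$-boosting, with a well-chosen learning rate and stopping time, attains the minimax rate over $\ell_1$ balls, as the Lasso does. We show that the answer depends on whether the linear head above the frozen units is refitted.

With refitting, a polynomial-time greedy procedure is within a factor $O(\sqrt{\log p})$ of the minimax risk, up to a parametric remainder. This holds for every dictionary of $p$ units, every design and every radius. The procedure also attains the minimax exponents for shallow networks.

Without refitting, there is a design and a two-sparse target on which every learning-rate schedule and every stopping time give error $\Omega(n^{-6/13})$, although $O(\sqrt{\log n/n})$ is achievable. For sufficiently small learning rates the lower bound rises to $\Omega(n^{-3/7})$. The same construction shows that no shrinkage schedule restores the optimal approximation rate of matching pursuit.

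## 1 Introduction

Boosting, matching pursuit and constructive training of neural networks share one pattern: find a unit that correlates with the current residual, add it to the model, and keep it [1–4]. The natural benchmark is the class of targets with bounded $\ell_1$ norm over the dictionary of units. For $p$ normalized units and $n$ observations, the Lasso estimates every such target with squared error $O(\sqrt{\log p/n})$. For a particular dictionary, the minimax risk can be far smaller.

This raises two questions. Can a greedy method match the minimax risk of whichever dictionary it is given? And does boosting with shrinkage, which is often viewed as an implicit Lasso [5, 6], match even the worst-case rate?

Our starting point is the residual feature integration of Xu, Nakada, Zhang and Li [7], which was proposed for transfer learning. They fit a linear head on frozen features jointly with a trainable residual model. Their risk bound has a parametric term for the head and a nonparametric term that shrinks with the size of the residual.

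We apply this principle where there is no source task. We extract the frozen features from the dictionary itself, without labels, so that the residual is small for all targets at once. We then grow the residual model greedily and refit the whole head after each addition.

We obtain three results.

1. The procedure is near-minimax for every dictionary and design, without knowing the $\ell_1$ radius (Theorem 4.1 and Corollary 4.2). The main step shows that $O(m\log^*m)$ greedily frozen units approximate the dictionary within a constant factor of the best $m$-dimensional subspace.
2. For shallow $\mathrm{ReLU}^s$ networks, it attains the minimax exponents over variation balls and Hölder balls (Corollary 4.3).
3. Shrinkage cannot replace refitting. Boosting is polynomially suboptimal under all learning-rate schedules, both with noise and without it (Theorems 4.4 and 4.5). To our knowledge, these are the first lower bounds of this kind that allow shrinkage.

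## 2 Related Work

**Boosting and matching pursuit.** For targets of unit $\ell_1$ norm, $k$ units suffice for approximation error $O(k^{-1/2})$, and the orthogonal greedy algorithm attains this rate [8]. Matching pursuit with learning rate one does not [9]. Klusowski and Siegel [10] proved that its exact exponent is about $0.182$. These lower bounds tailor the dictionary to one trajectory.

Shrinkage improves the known upper bounds to an exponent of about $0.3$ [10, 11], which leaves open whether some schedule reaches $1/2$. On the statistical side, $L_2$-boosting is consistent in high dimensions [3], and its infinitesimal version agrees with the Lasso under monotonicity conditions [5, 6]. Our proof uses the view of boosting as subgradient descent on the largest correlation, due to Freund, Grigas and Mazumder [12].

**Greedy learning with refitting.** Barron, Cohen, Dahmen and DeVore [13] proved the rate $\sqrt{\log n/n}$. Siegel and Xu [14] and Li and Siegel [15] obtained faster approximation rates for dictionaries of small entropy. Our Lemmas B.3 and B.4 follow these arguments.

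The minimax exponents for shallow networks are known for global least-squares estimators [16, 17]. Recent work gives near-minimax rates for deep networks trained by gradient descent with pruning [18]. Our upper bound requires no decay assumption on the dictionary, and networks are one application.

**Minimax estimation for arbitrary designs.** The closest upper bound is due to Zhang [19]. It combines a projection with constrained least squares and is within a logarithmic factor of the minimax risk for every design. Its polynomial-time version uses semidefinite programming. The use of Kolmogorov widths, and the content of our Lemma B.2, come from that work.

We show that greedy selection suffices, with factor $\sqrt{\log p}$ and a parametric price for an unknown radius. Our freezing phase is pivoted Gram–Schmidt, also called the reduced basis algorithm [20, 21]. Lemma B.1 refines the determinant argument of [21], using a row scaling familiar from the analysis of pivoted QR factorization.

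## 3 Problem Formulation and Algorithm

We observe
$$y_i=f^*(x_i)+\xi_i,\qquad i=1,\dots,n,$$
at fixed design points, with independent $N(0,\sigma^2)$ noise and known $\sigma$. We identify functions with their values on the design and use the inner product $\langle f,g\rangle=n^{-1}\sum_i f(x_i)g(x_i)$. The noise along any unit vector has standard deviation $\varepsilon=\sigma/\sqrt n$. We write $P_V$ for orthogonal projection onto $V$.

Let $\mathcal D$ be a dictionary of $p\ge2$ units. Put $L=\log(2p)$ and $K=\operatorname{conv}(\pm\mathcal D)$. The minimax risk at radius $R>0$ is
$$\mathcal M(R)=\inf_{\tilde f}\sup_{f^*\in RK}\mathbb E\|\tilde f-f^*\|^2 .$$

**Algorithm 1: Greedy learning with frozen features and a refitted head.**

1. **Freezing phase, without labels.** Set $F_0=\{0\}$. Choose $a_k\in\mathcal D$ farthest from $F_{k-1}$, call that distance $h_k$, and set $F_k=F_{k-1}+\operatorname{span}(a_k)$. Continue until $F_k=\operatorname{span}\mathcal D$, and define all later $h_k$ to be zero.
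2. **Residual phase.** For each $F_k$, including $F_0$, set $V_{k,0}=F_k$. Given $V_{k,j}$, refit the head by setting $\hat f_{k,j}=P_{V_{k,j}}y$. Add a unit maximizing $|\langle y-\hat f_{k,j},g\rangle|$ to obtain $V_{k,j+1}$. Stop when this maximum is zero.
3. **Selection phase.** Return the fit $\hat f=\hat f_{k,j}$ minimizing
$$\|y-\hat f_{k,j}\|^2+\operatorname{pen}(k,j),\qquad \operatorname{pen}(k,j)=32\varepsilon^2(k+jL).$$

There are at most $n+1$ paths, each of length at most $n$. The running time is therefore polynomial in $n$ and $p$.

We compare this procedure with **$L_2$-boosting**, which does not refit the head. For a dictionary of unit vectors, boosting starts from $f_0=0$ and iterates
$$r_k=y-f_k,\qquad g_k\in\arg\max_{g\in\pm\mathcal D}\langle r_k,g\rangle,\qquad f_{k+1}=f_k+\nu_k\langle r_k,g_k\rangle g_k. \tag{1}$$
A *$\bar\nu$-run* is any sequence satisfying (1) with all $\nu_k\in[0,\bar\nu]$. The learning rates and the tie-breaking may depend on the data, and even on $f^*$.

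## 4 Theoretical Analysis

When the head is refitted, a new unit acts only through its component orthogonal to the frozen features. The residual phase thus works with a dictionary of reduced norm. If no small set of features reduces that norm, the problem is hard for every estimator. Boosting has no such mechanism, and we will show that it can be led through a long sequence of units that mostly cancel one another.

**Formal setup.** The Kolmogorov widths of the dictionary are
$$w_m=\min_{\dim W\le m}\ \max_{g\in\mathcal D}\operatorname{dist}(g,W),\qquad m\ge0 .$$
Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

**Theorem 4.1 (Risk of Algorithm 1).** For every dictionary, design and target $f^*$, every $R>0$ and every integer $m\ge0$,
$$\mathbb E\|\hat f-f^*\|^2\le 6\operatorname{dist}(f^*,RK)^2+C\sqrt L\left\{\frac{\sigma^2(m+1)}n+\frac{\sigma Rw_m}{\sqrt n}\right\}. \tag{2}$$

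The first term in braces pays for the head. The second pays for the residual and is proportional to its size $Rw_m$. The algorithm knows neither $R$ nor $m$.

**Proof sketch of Theorem 4.1.** The frozen features do not depend on the labels, so $k$ of them cost $O(k\varepsilon^2)$. Adding $j$ residual units leaves excess training error $O(R^2h_{k+1}^2/j)$ and costs $O(jL\varepsilon^2)$. We optimize over $j$, and then show that $h_{k+1}\le4w_m$ for some $k=O(m\log^*m)$. Appendix A.1 gives the details.

The theorem has two consequences.

**Corollary 4.2 (Near-minimaxity for every design).** For every dictionary and design, and for all $R>0$,
$$\sup_{f^*\in RK}\mathbb E\|\hat f-f^*\|^2\le C\sqrt{\log(2p)}\,\Bigl\{\mathcal M(R)+\frac{\sigma^2}{n}\Bigr\}.$$

For networks, fix $\sigma$ and integers $d\ge2$ and $s\ge1$. Let the design be any set of $n\ge2$ points in the unit ball of $\mathbb R^d$. For $v\in\mathbb S^d$ put $g_v(x)=\max\{0,v^\top(x,1)\}^s$. The variation ball $\mathcal V(R)$ consists of the functions $\int g_v\,d\mu(v)$ with $\|\mu\|_{\mathrm{TV}}\le R$. Take $\mathcal D$ to be the units indexed by a minimal $n^{-(s+2)}$-net of $\mathbb S^d$.

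**Corollary 4.3 (Shallow networks).** Uniformly over designs, Algorithm 1 has risk
$$O\Bigl(\sqrt{\log n}\;n^{-\frac{d+2s+1}{2d+2s+1}}\Bigr)\quad\text{on }\mathcal V(1).$$
For every $0<\beta<(d+2s+1)/2$, the same estimator has risk
$$O\Bigl(\sqrt{\log n}\;n^{-\frac{2\beta}{2\beta+d}}\Bigr)\quad\text{on the unit }\beta\text{-Hölder ball}.$$
The constants depend only on $d,s,\sigma$ and $\beta$.

These are the minimax exponents for the two classes [16, 17].

We now turn to boosting. For unit-norm dictionaries and $\sigma=1$, the case $m=0$ of (2) gives risk $O(\sqrt{\log(2p)/n})$ on $K$. Boosting misses even this rate.

**Theorem 4.4 (Boosting is not minimax optimal).** Let $\sigma=1$. There are absolute constants $c,n_0$ such that the following holds for all $n\ge n_0$ and $\bar\nu\in(0,1]$. There is a dictionary of at most $2n$ unit vectors, and a target $f^*$ equal to the average of two of them, such that with probability at least $0.99$, every $\bar\nu$-run satisfies
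$$\inf_{k\ge0}\|f_k-f^*\|^2\ \ge\ c\,\min\bigl\{n^{-3/7},\ \bar\nu^{-1/13}n^{-6/13}\bigr\}.$$

With $\bar\nu=1$, one instance defeats all schedules and all stopping times, so oracle tuning does not help. With $\bar\nu\le n^{-3/7}$, the bound is $cn^{-3/7}$. Since $3/7<6/13<1/2$, boosting is polynomially worse than Algorithm 1 and the Lasso in both cases.

**Proof sketch of Theorem 4.4.** Consider a curve $\phi$ in Hilbert space with
$$\langle\phi(s),\phi(t)\rangle=\frac{st}{(s^6+t^6)^{4/3}}.$$
Take as units the velocities $-\phi'(t)$ together with the target $\phi(1)$. At the residual $\phi(t)$, the most correlated unit is $-\phi'(t)$. Infinitesimal boosting therefore follows the curve forever and never selects the target.

Along the curve, the squared residual is of order $t^{-6}$, whereas the largest correlation is of order $t^{-7}$. Correlations thus reach the noise level while the error is still a factor $t$ larger. From then on, boosting fits noise. Appendix A.3 and Lemma B.6 make the dictionary finite and normalized, and handle arbitrary steps.

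**Theorem 4.5 (Shrinkage does not restore the approximation rate).** There is a countable dictionary of unit vectors in a Hilbert space with the following property. For every $k\ge1$, there is an average $f^*$ of two units such that every $1$-run on $y=f^*$ satisfies
$$\|f^*-f_k\|\ge c\,k^{-3/7}.$$

**Scope.** The upper bounds concern in-sample risk under Gaussian noise. For networks, the running time is polynomial only for fixed $d$ and $s$. The lower bounds use a worst-case dictionary and make no claim about trees or ReLU units in particular. They rule out the exponent $1/2$, but we do not determine the exact exponent of boosting.

# Appendices

Appendix A derives the results of Section 4 from six lemmas, which are proved in Appendix B.

## A Proofs of Main Results

**Additional notation.** Logarithms are natural. We write $\log^*x$ for the number of times the logarithm must be applied to $x$ to obtain a value at most one.

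### A.1 Risk upper bound

*Proof of Theorem 4.1.* Fix $f\in RK$ and a freezing index $k$. Put $A=Rh_{k+1}$. Every unit is within $h_{k+1}$ of $F_k$, so $\|f-P_{F_k}f\|\le A$.

**Part 1: A small residual.** Suppose $A\le\varepsilon\sqrt L$. Since $\|y-\hat f_{k,0}\|\le\|y-P_{F_k}f\|$, Lemma B.4 applies with $f'=P_{F_k}f$ and $B=32\varepsilon^2k$. Using $A^2\le A\varepsilon\sqrt L$, we obtain
$$\mathbb E\|\hat f-f^*\|^2\le6\|f-f^*\|^2+6A\varepsilon\sqrt L+64\varepsilon^2(k+1).$$

**Part 2: A large residual.** Otherwise let $j=\lceil A/(\varepsilon\sqrt L)\rceil$, so that $j\le2A/(\varepsilon\sqrt L)$. By Lemma B.3, the hypothesis of Lemma B.4 holds with $f'=f$ and
$$B=4A^2/j+\operatorname{pen}(k,j)\le68A\varepsilon\sqrt L+32\varepsilon^2k .$$
In both cases,
$$\mathbb E\|\hat f-f^*\|^2\le6\|f-f^*\|^2+136Rh_{k+1}\varepsilon\sqrt L+64\varepsilon^2(k+1). \tag{S.1}$$

**Part 3: Choosing the frozen features.** Since $w_p=0$, it suffices to treat $m\le p$. For $m=0$ take $k=0$, so that $h_1=w_0$. For $m\ge1$ take
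$$k=\min\{2m(1+\log^*(2m)),\ \dim\operatorname{span}\mathcal D\}.$$
Lemma B.1 gives $h_{k+1}\le4w_m$. Moreover $k\le Cm\sqrt L$, because $1+\log^*(2p)\le C\sqrt{\log(2p)}$. Substitute into (S.1) and minimize over $f\in RK$. ∎

### A.2 Near-minimaxity and shallow networks

*Proof of Corollary 4.2.* Let $m\ge0$ be the least integer with $Rw_m\le(m+1)\varepsilon$. By (2), the risk on $RK$ is at most $C\sqrt L\,(m+1)\varepsilon^2$. If $m=0$, we are done. Otherwise $Rw_{m-1}>m\varepsilon$, and Lemma B.2 gives $\mathcal M(R)\ge m\varepsilon^2/(2\pi^2)$. ∎

*Proof of Corollary 4.3.* We use two published facts.

- **Haussler's packing lemma** [22, Chapter 5]. Suppose a set system has $O(q^d)$ distinct traces on every set of $q$ points. Under any probability measure, a subfamily whose pairwise symmetric differences have measure at least $\eta$ has $O(\eta^{-d})$ members. This applies to the halfspaces $H_v=\{z\in\mathbb R^{d+1}:v^\top z\ge0\}$.
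- **Approximation of Hölder functions** [17]. If $\beta<(d+2s+1)/2$ and $R\ge1$, every function in the unit $\beta$-Hölder ball is within uniform distance $O(R^{-2\beta/(d+2s+1-2\beta)})$ of $\mathcal V(R)$.

We first bound the widths, following the partition idea of [23]. Let $Q$ be the equal mixture of the empirical law of $(x_i,1)$ and the uniform law on $\mathbb S^d$. Take a maximal family of halfspaces that is $\eta$-separated under $Q$. It has $O(\eta^{-d})$ members.

For each $v\in\mathbb S^d$, some member $H_{v'}$ satisfies $Q(H_v\triangle H_{v'})\le\eta$. The uniform part of $Q$ then gives $\|v-v'\|_2\le2\pi\eta$. The empirical part shows that the two halfspaces disagree on at most $2\eta n$ design points. At such a point, $|v^\top(x_i,1)|\le|(v-v')^\top(x_i,1)|=O(\eta)$. Hence $g_v$ is within $O(\eta^{s+1/2})$ of the function
$$x\mapsto(v^\top(x,1))^s\,\mathbf 1\{(x,1)\in H_{v'}\}.$$
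These functions span a space of dimension $O(\eta^{-d})$. It follows that $w_m=O(m^{-(2s+1)/(2d)})$.

Next, $L=O(\log n)$, and every element of $\mathcal V(R)$ is within $O(Rn^{-(s+2)})$ of $RK$. This distance is $O(1/n)$ when $R\le n^{s+1}$.

For $\mathcal V(1)$, apply (2) with $R=1$ and $m=\lceil n^{d/(2d+2s+1)}\rceil$. For the Hölder ball, apply it with
$$m=\lceil n^{d/(2\beta+d)}\rceil,\qquad R=n^{\frac{d+2s+1-2\beta}{2(2\beta+d)}}\le n^{s+1}.$$
The squared approximation error, $m/n$ and $Rw_m/\sqrt n$ are then all $O(n^{-2\beta/(2\beta+d)})$. ∎

### A.3 Lower bounds for boosting

*Proof of Theorem 4.4.* Let $c_0$ and $C_1$ be the constants of Lemma B.6.

**Part 1: The instance.** Set
$$\lambda=\frac1{2\sqrt n},\qquad T=\min\Bigl\{\Bigl(\frac{\sqrt n}{18}\Bigr)^{1/7},\Bigl(\frac{2c_0\sqrt n}{\bar\nu}\Bigr)^{1/13}\Bigr\},\qquad \delta^2=\lambda T^7 .$$
Then $\delta\le1/6$ and $\bar\nu\delta^2\le c_0T^{-6}$. The quantity $\Delta=\delta T^{-3}$ satisfies $\Delta^2=\lambda T$. Also $T\to\infty$ as $n\to\infty$, uniformly in $\bar\nu$.

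Take $H_1$, $\mathcal D_1$ and $f^*$ from Lemma B.6. Both $\dim H_1$ and $|\mathcal D_1|$ are at most $C_1\sqrt n$, which is at most $n/2$ for large $n$. Embed $H_1$ isometrically in $\mathbb R^n$. Let $\mathcal D_2$ be an orthonormal basis of $H_1^\perp$, and put $\mathcal D=\mathcal D_1\cup\mathcal D_2$.

**Part 2: The noise.** We have $\mathbb E\|P_{H_1}\xi\|^2\le2C_1\lambda$. By Markov's inequality,
$$\|P_{H_1}\xi\|^2\le c_0\Delta^2 \tag{S.2}$$
except with probability at most $2C_1/(c_0T)$.

The variables $\langle\xi,g\rangle$, $g\in\mathcal D_2$, are independent $N(0,1/n)$, and there are at least $n/2$ of them. Each has magnitude at least $2\lambda$ with probability greater than $0.3$. So, with probability tending to one, at least $n/8$ of them have magnitude at least $2\lambda$. For $n\ge n_0$, this event and (S.2) hold together with probability at least $0.99$. We work on their intersection.

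**Part 3: Every iterate fails.** Fix a $\bar\nu$-run and an index $k$.

Suppose first that $\langle r_i,g_i\rangle<\lambda$ for some $i<k$. Then every $\mathcal D_2$-coordinate of $r_i$ has magnitude below $\lambda$. A later step either leaves such a coordinate unchanged or multiplies it by a number in $[0,1]$. Thus $f_k=y-r_k$ has at least $n/8$ of these coordinates of magnitude at least $\lambda$. Since $f^*\in H_1$,
$$\|f_k-f^*\|^2\ge n\lambda^2/8=1/32 .$$

Suppose instead that all steps before $k$ have correlation at least $\lambda=\Delta^2/T$. By orthogonality, the steps using $\mathcal D_1$ form a $\bar\nu$-run on $\mathcal D_1$ with initial residual $f^*+P_{H_1}\xi$. By (S.2) and Lemma B.6(a), $\|P_{H_1}r_k\|\ge\Delta/50$. Since $f_k-f^*=\xi-r_k$,
$$\|f_k-f^*\|\ge\Delta/50-\sqrt{c_0}\,\Delta\ge\Delta/60 .$$
Finally, $\Delta^2=T/(2\sqrt n)\ge c\min\{n^{-3/7},\bar\nu^{-1/13}n^{-6/13}\}$. ∎

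*Proof of Theorem 4.5.* Given $k$, apply Lemma B.6 with $\bar\nu=1$, $T=k^{1/14}$, $\delta^2=c_0T^{-6}$ and $r_0=f^*$. Then $\Delta^2=c_0T^{-12}$, so $k\Delta^2\le T^2$. Condition (b) gives $\|r_k\|\ge\sqrt{c_0}\,k^{-3/7}/50$.

Now take the orthogonal direct sum of these spaces over all $k$, with the union of their dictionaries. Units from other summands have zero correlation with the residual, so they never change it. ∎

## B Auxiliary Lemmas

The first lemma compares the freezing phase with the best subspace.

**Lemma B.1 (Greedy freezing).** The sequence $h_k$ is nonincreasing. For $m\ge1$ and $k=2m(1+\log^*(2m))$, we have $h_k\le4w_m$.

*Proof.* Monotonicity holds because the spaces $F_k$ increase. Assume $h_k>0$, which implies $w_m>0$. Let $e_1,\dots,e_k$ be the Gram–Schmidt basis of $a_1,\dots,a_k$. Put $B=1+\log^*(2m)$.

For $1\le b\le B$, let $I_b=\{2m(b-1)+1,\dots,2mb\}$ and define the matrix
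$$U_{ij}=\langle e_i,a_j\rangle/h_i,\qquad i,j\in I_b .$$
It is triangular with unit diagonal. Let $Q_b$ be its largest squared column norm.

The columns of $U$ are images of units under a linear map of norm at most $1/h_{2mb}$. They therefore lie within $w_m/h_{2mb}$ of a common subspace of dimension at most $m$. So the $m$ smallest squared singular values of $U$ sum to at most $2mw_m^2/h_{2mb}^2$. The $m$ largest sum to at most $2mQ_b$. The arithmetic–geometric mean inequality gives
$$1=(\det U)^2\le(2Q_b)^m\,(2w_m^2/h_{2mb}^2)^m .$$
Writing $u_b=h_{2mb}^2/(4w_m^2)$, we conclude that $u_b\le Q_b$.

To bound $Q_b$, fix a column $j$ and put $S_i=\sum_{l\in I_b,\,l\ge i}\langle e_l,a_j\rangle^2$. The greedy rule gives $S_i\le\operatorname{dist}(a_j,F_{i-1})^2\le h_i^2$. In particular $|U_{ij}|\le1$, so $u_1\le2m$. If $i_0$ is the first index of $I_b$, summation by parts gives
$$\sum_{i\in I_b}U_{ij}^2=\frac{S_{i_0}}{h_{i_0}^2}+\sum_{i=i_0+1}^{2mb}S_i\Bigl(\frac1{h_i^2}-\frac1{h_{i-1}^2}\Bigr)\le1+\sum_{i=i_0+1}^{2mb}\Bigl(1-\frac{h_i^2}{h_{i-1}^2}\Bigr)\le1+\log\frac{h_{i_0}^2}{h_{2mb}^2}.$$
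Hence $u_b\le1+\log(u_{b-1}/u_b)$ for $b\ge2$.

Suppose $u_B>e$. Then all $u_b>e$, so $u_b\le\log u_{b-1}$ for $b\ge2$. Iterating from $u_1\le2m$ gives $u_B\le1$, a contradiction. Therefore $h_k\le2\sqrt e\,w_m\le4w_m$. ∎

The next lemma is a form of the width lower bound of [19]. We include a short proof.

**Lemma B.2 (Minimax lower bound).** For $m\ge1$,
$$\mathcal M(R)\ge\frac12\min\Bigl\{m\varepsilon^2,\frac{R^2w_{m-1}^2}{\pi^2m}\Bigr\}.$$

*Proof.* Assume $w_{m-1}>0$. Choose units $g_1,\dots,g_m$ whose Gram matrix $G$ has maximal determinant, which is then positive. By maximality, each $g_i$ is a unit farthest from the span of the other $m-1$. That distance is at least $w_{m-1}$, so $(G^{-1})_{ii}\le w_{m-1}^{-2}$.

Let $f^*=\sum_i\theta_ig_i$, where the $\theta_i$ are independent with density $(m/R)\cos^2(\pi m\theta/(2R))$ on $[-R/m,R/m]$. This prior is supported on $RK$ and has Fisher information matrix $(\pi m/R)^2I$. The likelihood has Fisher information $G/\varepsilon^2$. The matrix van Trees inequality [24] states that every estimator satisfies
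$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq\bigl(G/\varepsilon^2+(\pi m/R)^2I\bigr)^{-1}.$$
Projecting an estimator of $f^*$ onto the span of the $g_i$ cannot increase its risk. Let $\gamma_1,\dots,\gamma_m$ be the eigenvalues of $G$. Then
$$\mathcal M(R)\ge\sum_{i=1}^m\Bigl(\frac1{\varepsilon^2}+\frac{\pi^2m^2}{R^2\gamma_i}\Bigr)^{-1}\ge m\Bigl(\frac1{\varepsilon^2}+\frac{\pi^2m^2}{R^2w_{m-1}^2}\Bigr)^{-1}.$$
The last step uses Jensen's inequality and $m^{-1}\operatorname{tr}G^{-1}\le w_{m-1}^{-2}$. ∎

The next two lemmas control the residual and selection phases, as in [13–15].

**Lemma B.3 (Residual phase).** For every freezing index $k$, every $f\in RK$ and every $j\ge1$, some $j'\le j$ satisfies
$$\|y-\hat f_{k,j'}\|^2\le\|y-f\|^2+4R^2h_{k+1}^2/j .$$

*Proof.* Put $r_i=y-\hat f_{k,i}$, $\rho_i=\max_{g\in\mathcal D}|\langle r_i,g\rangle|$ and $E_i=\|r_i\|^2-\|y-f\|^2$. Because the head is refitted,
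$$\|r_i\|^2=\langle r_i,y\rangle=\langle r_i,f\rangle+\langle r_i,y-f\rangle\le R\rho_i+\tfrac12\|r_i\|^2+\tfrac12\|y-f\|^2 .$$
Thus $E_i\le2R\rho_i$. If $E_i\le0$ for some $i\le j$, we are done. This covers the case where the path stops before step $j$.

Otherwise, the unit $g$ chosen at step $i<j$ satisfies $0<\operatorname{dist}(g,V_{k,i})\le h_{k+1}$, and
$$E_{i+1}=E_i-\frac{\rho_i^2}{\operatorname{dist}(g,V_{k,i})^2}\le E_i-\frac{E_i^2}{4R^2h_{k+1}^2}.$$
So $1/E_{i+1}\ge1/E_i+1/(4R^2h_{k+1}^2)$. Sum over $i<j$. ∎

**Lemma B.4 (Selection phase).** Suppose $f'$ and $B$ are deterministic, and that almost surely
$$\min_{k,j}\bigl\{\|y-\hat f_{k,j}\|^2+\operatorname{pen}(k,j)\bigr\}\le\|y-f'\|^2+B.$$
Then $\mathbb E\|\hat f-f^*\|^2\le3\|f'-f^*\|^2+2B+32\varepsilon^2$.

*Proof.* For $J\subseteq\mathcal D$, let $Z_{k,J}$ be the squared norm of the projection of $\xi$ onto $F_k+\operatorname{span}(J\cup\{f'\})$. For the selected pair $(k,J)$,
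$$2\langle\xi,\hat f-f'\rangle\le4Z_{k,J}+\tfrac14\|\hat f-f'\|^2\le4Z_{k,J}+\tfrac12\|\hat f-f^*\|^2+\tfrac12\|f'-f^*\|^2 .$$
Expanding the hypothesis therefore gives
$$\|\hat f-f^*\|^2\le3\|f'-f^*\|^2+2B+2Z,\qquad Z=\max_{k,J}\{4Z_{k,J}-\operatorname{pen}(k,|J|)\}.$$
The spaces $F_k$ are deterministic. Hence $Z_{k,J}/\varepsilon^2$ is chi-squared with at most $k+|J|+1$ degrees of freedom. Since $\mathbb Ee^{\chi^2_q/4}=2^{q/2}$,
$$\mathbb Ee^{Z/(16\varepsilon^2)}\le\sum_{k,j\ge0}p^j\,2^{(k+j+1)/2}e^{-2k}(2p)^{-2j}\le e .$$
Jensen's inequality gives $\mathbb EZ\le16\varepsilon^2$. ∎

The last two lemmas construct the hard instance for boosting.

**Lemma B.5 (A slow trajectory).** There is a smooth curve $\phi:(0,\infty)\to H$ in a Hilbert space with the following properties. Write $v(t)=-\phi'(t)$ and $\mathcal S=\{\pm v(t):t\ge1\}\cup\{\pm\phi(1)\}$.

1. $\|\phi(t)\|=2^{-2/3}t^{-3}$, and $\|v\|\le3$ for all $v\in\mathcal S$.
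2. $\langle\phi(t),v\rangle\le\langle\phi(t),v(t)\rangle$ for all $v\in\mathcal S$ and $t\ge1$.
3. For $\eta\in(0,1]$, there is a symmetric $\eta$-net $\mathcal S_\eta\subseteq\mathcal S$ that contains $\phi(1)$ and has at most $C/\eta$ elements.

*Proof.* Let $H=L^2\bigl((0,\infty),\,u^{1/3}du/\Gamma(4/3)\bigr)$ and $\phi(t)(u)=te^{-ut^6}$. Then
$$\langle\phi(s),\phi(t)\rangle=st\,(s^6+t^6)^{-4/3},$$
which gives the norm of $\phi(t)$. Differentiating in $s$ gives
$$\langle v(s),\phi(t)\rangle=t^{-7}\psi\bigl((s/t)^6\bigr),\qquad\psi(z)=\frac{7z-1}{(1+z)^{7/3}}. \tag{S.3}$$
We have $\psi'(z)=\frac{28}3(1-z)(1+z)^{-10/3}$. So $\psi$ increases from $\psi(0)=-1$ to $\psi(1)=3\cdot2^{-4/3}\in(1,1.2)$, and then decreases to zero. In particular $|\psi|\le\psi(1)$. Also
$$0\le\langle\phi(1),\phi(t)\rangle=t(1+t^6)^{-4/3}\le t^{-7}.$$
These two bounds prove property 2.

Differentiate (S.3) in $t$ at $t=s$ and use $\psi'(1)=0$. This gives $\|v(s)\|^2=7\psi(1)s^{-8}\le9$ for $s\ge1$, which completes property 1.

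Finally, the kernel is homogeneous of degree $-6$, so $\|v'(t)\|=\|v'(1)\|t^{-5}$. The curve $(v(t))_{t\ge1}$ thus has finite length, which gives property 3. ∎

**Lemma B.6 (Every run follows the trajectory).** Let $c_0=10^{-7}$. Suppose $T\ge1$, $\delta\in(0,1/6]$ and $\bar\nu\in(0,1]$ satisfy $\bar\nu\delta^2\le c_0T^{-6}$. Put $\Delta=\delta T^{-3}$.

There is a Euclidean space $H_1$, a symmetric dictionary $\mathcal D_1\subset H_1$ of unit vectors, and an average $f^*$ of two of its units, with the following properties. Both $\dim H_1$ and $|\mathcal D_1|$ are at most $C_1T^7$, for an absolute constant $C_1$. Moreover, consider any $\bar\nu$-run with $\|r_0-f^*\|^2\le c_0\Delta^2$, and any $k$ such that either

- **(a)** $\langle r_i,g_i\rangle\ge\Delta^2/T$ for all $i<k$, or
- **(b)** $k\bar\nu\Delta^2\le T^2$.

Then $\|r_k\|\ge\Delta/50$.

*Proof.* **Part 1: The dictionary.** Let $\eta=c_0T^{-7}$ and $H_1=\operatorname{span}(\mathcal S_\eta)\oplus\mathbb R$. Define
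$$\mathcal D_1=\{(\delta v,\pm b(v)):v\in\mathcal S_\eta\},\qquad b(v)=\sqrt{1-\delta^2\|v\|^2},\qquad f^*=(\delta\phi(1),0).$$
The elements of $\mathcal D_1$ are unit vectors, and $f^*$ is the average of the two with $v=\phi(1)$. The size bounds follow from Lemma B.5. We will use $1/2\le b(v)\le1$ and $1-b(v)\le9\delta^2$.

Write $r_i=(\delta X_i,z_i)$. Let $v_i$ index the selected unit, and put $b_i=b(v_i)$. The signs of the two components of a unit can be chosen independently. Hence $\langle X_i,v_i\rangle\ge0$, and the selected correlation is
$$\rho_i=\delta^2\langle X_i,v_i\rangle+b_i|z_i| .$$
With step length $\alpha_i=\nu_i\rho_i$, the update is
$$X_{i+1}=X_i-\alpha_iv_i,\qquad|z_{i+1}|=\bigl||z_i|-\alpha_ib_i\bigr| .$$

**Part 2: Energy bounds.** Each step satisfies
$$\|r_i\|^2-\|r_{i+1}\|^2=\alpha_i(2\rho_i-\alpha_i)\ge\alpha_i\rho_i\ge\alpha_i^2/\bar\nu. \tag{S.4}$$
Since $\|r_0\|\le(2^{-2/3}+\sqrt{c_0})\delta\le\delta$, we obtain
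$$\|X_i\|\le1,\qquad\alpha_i\le1,\qquad\sum_i\alpha_i^2\le\bar\nu\delta^2\le c_0T^{-6}. \tag{S.5}$$

Next,
$$|z_i|-\alpha_ib_i=(1-\nu_ib_i^2)|z_i|-\nu_ib_i\delta^2\langle X_i,v_i\rangle\in[-3\bar\nu\delta^2,\ |z_i|].$$
By induction,
$$z_i^2\le\max\{z_0^2,\ 9\bar\nu^2\delta^4\}\le9c_0\Delta^2. \tag{S.6}$$
Also $z_{i+1}^2\le z_i^2-\alpha_i|z_i|+\alpha_i^2$, because $1/2\le b_i\le1$. Summing over $i$ gives
$$\sum_i\alpha_i|z_i|\le z_0^2+\sum_i\alpha_i^2\le2c_0T^{-6}. \tag{S.7}$$

**Part 3: Tracking.** The greedy choice and the bound $b_i-b(v)\le9\delta^2$ give $\langle X_i,v-v_i\rangle\le9|z_i|$ for all $v\in\mathcal S_\eta$. Since $\|X_i\|\le1$,
$$\langle X_i,v-v_i\rangle\le\eta+9|z_i|\qquad\text{for all }v\in\mathcal S. \tag{S.8}$$

Put $t_i=1+\sum_{l<i}\alpha_l$, and interpolate by $X(t)=X_i-(t-t_i)v_i$ on $[t_i,t_{i+1}]$. We use the standard contraction argument for convex gradient flows. On this interval,
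$$\frac12\frac{d}{dt}\|X(t)-\phi(t)\|^2=\langle X_i,v(t)-v_i\rangle-(t-t_i)\langle v_i,v(t)-v_i\rangle+\langle\phi(t),v_i-v(t)\rangle .$$
The first term is at most $\eta+9|z_i|$ by (S.8). By Lemma B.5, the second is at most $18(t-t_i)$ and the third is nonpositive.

Integrate, and apply (S.5) and (S.7). Whenever $t_i\le3T$,
$$\|X_i-\phi(t_i)\|^2\le\|X_0-\phi(1)\|^2+6T\eta+18\sum_l\alpha_l|z_l|+18\sum_l\alpha_l^2\le(1+6+36+18)\,c_0T^{-6}.$$
Together with (S.6), this gives
$$\Bigl|\,\|r_i\|-2^{-2/3}\delta t_i^{-3}\Bigr|\le\sqrt{70c_0}\,\Delta\le0.003\,\Delta\qquad\text{whenever }t_i\le3T. \tag{S.9}$$

**Part 4: The run cannot travel far.** We claim that $t_k\le3T$. This is clear if $t_k<T$. Otherwise let $i_0\le k$ be the first index with $t_{i_0}\ge T$. Then $t_{i_0}\le T+1\le2T$, and (S.9) gives $\|r_{i_0}\|\le\Delta$. By (S.4),
$$\sum_{i=i_0}^{k-1}\alpha_i\rho_i\le\Delta^2,\qquad\sum_{i=i_0}^{k-1}\alpha_i^2\le\bar\nu\Delta^2 .$$
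Under (a), the first bound gives $t_k-t_{i_0}\le T$. Under (b), the second bound and the Cauchy–Schwarz inequality give $t_k-t_{i_0}\le\sqrt{k\bar\nu\Delta^2}\le T$. This proves the claim.

Applying (S.9) at index $k$ yields
$$\|r_k\|\ge\bigl(2^{-2/3}/27-0.003\bigr)\Delta\ge\Delta/50 .\qquad∎$$
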